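# The Minimum Description Length Principle for Piecewise Stationary Sources Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study universal lossless coding of a string of length $n$ made of $q$ stationary segments with unknown laws and unknown endpoints. Each transition is shown to cost essentially $\log(n/q)$ bits for every identifiable class of stationary sources, every nonatomic prior, and every $q=o(n)$. No parametric form, mixing condition, estimation rate, or independence between segments is needed. If the segments are independent and one real feature of the source can be estimated at rate $(\log n)^{-\gamma}$ with $\gamma>1$, the optimal redundancy is determined to within $o(1)$ bits per segment. The threshold $\gamma=1$ is sharp. For parametric classes, we also prove a finite-length bound with an exponentially small exceptional set, and a sharp almost-everywhere bound. The latter shows that strongly sequential codes must pay an additional $\log\log n$ bits.

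**Key Words**—Minimum description length, universal coding, piecewise stationary sources, ergodic sources, sequential coding.

## I. Introduction

By Rissanen's theorem [2], each unknown parameter of a stationary source costs about $\frac12\log n$ bits of redundancy. Merhav [1] extended this to sources whose $k$-dimensional parameter is constant on each of $q$ segments. He proved that, outside a set of sources of vanishing volume, every code has redundancy at least

$$(1-\epsilon)\,d\log n,\qquad d=\tfrac12kq+q-1. \tag{1}$$

He assumed that $q$ is fixed, that the segments are independent, and that some estimator of the parameter converges at the square-root rate in all moments. Shamir and Costello [3] allowed $q$ to grow, with $n/q$ in place of $n$, again for regular parametric families. Sequential codes for such sources were developed in [4]–[6]. To our knowledge, the first-order bounds of [1] and [3] are the best published converses.

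In this correspondence we remove the regularity assumptions and identify the terms hidden in the $\epsilon$ of (1). To illustrate, take an arbitrary class of ergodic sources, such as renewal processes or hidden Markov sources of unbounded order, with an arbitrary nonatomic prior. Let $D_\ell(\theta)$ be the redundancy of the Bayes mixture on $\ell$ letters from the source $\theta$. Suppose that the source switches from $\theta_1$ to $\theta_2$ at time $m$. We show that for most $(\theta_1,\theta_2,m)$ every code has redundancy at least

$$D_m(\theta_1)+D_{n-m}(\theta_2)+(1-o(1))\log n .$$

The $o(1)$ may decay arbitrarily slowly. With independent segments and a logarithmic estimation rate, however, the optimal redundancy is

$$D_m(\theta_1)+D_{n-m}(\theta_2)+\log n-h(\theta_1,\theta_2)+o(1), \tag{2}$$

where $h$ measures the uncertainty about the transition instant that remains when both laws are known. This is so even if $D_\ell$ grows like a power of $\ell$. Both statements extend to every $q=o(n)$.

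For parametric families there are three further improvements.

1. The bound (1), with $n/q$ in place of $n$, needs no moment condition. Convergence in probability suffices.
2. With a single moment, of any positive order, the redundancy is at least $d\log(n/q)-Cq-t$ outside a set of measure $2^{-ct}$, for all $n$, $q$ and $t$.
3. Under the same condition and for fixed $q$, every strongly sequential code has redundancy at least $d\log n+\log\log n$, for almost every source and most $n$. This is tight. The words "most $n$" are necessary, since a code can avoid the cost of one whole transition infinitely often.

Several ingredients come from earlier work. As in [1], transitions are located by classifying short blocks. A union bound over the blocks is what requires high moments there. We use instead a cumulative sum and a maximal inequality, a standard combination in change-point analysis; see [7] for dependent data with decaying correlations, and [8], [9] for consistency under ergodicity alone. Lemma 1 is a variant of the converse arguments of [10]–[12]. For independent letters, the likelihood ratios that define $h$ form the two-sided random walk of Hinkley [13]; see also [14]. Expansions like (2) are known for i.i.d. models, both smooth [15] and nonregular [16].

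Section II sets up the notation. Section III contains the lower bounds. Section IV gives the matching codes and the examples that establish sharpness.

## II. Notation and Definitions

Logarithms are to base 2. Let $\{p_\theta\}$ be a measurable family of stationary sources on a finite alphabet $\mathcal A$, indexed by a standard Borel space $\Theta$, and let $w$ be a prior on $\Theta$. Put

$$M=\int p_\theta\,dw(\theta),\qquad D_\ell(\theta)=E_\theta\log\frac{p_\theta(X_1^\ell)}{M(X_1^\ell)} .$$

In the *parametric case*, $\Theta\subset\mathbb R^k$ is compact with positive volume, and $w$ is normalized volume. Estimators $\hat\theta$ are then taken to lie in $\Theta$, since moving to a nearest point of $\Theta$ at most doubles the error.

Let $2\le q\le n$. A piecewise stationary source is indexed by $\psi=(\theta_1,\dots,\theta_q,\mathbf m)$, where $\mathbf m$ lists the transition instants $0=m_0<m_1<\dots<m_q=n$. The $i$th segment of $X=X_1^n$ is $X^{(i)}=X_{m_{i-1}+1}^{m_i}$, of length $n_i$. The law $P_\psi$ may be any law, measurable in $\psi$, under which each $X^{(i)}$ is a block from $p_{\theta_i}$. *The segments are assumed independent only where this is stated.*

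Write $\bar n=n/q$ and $N=\binom{n-1}{q-1}$, so that $\bar n^{q-1}\le N\le n^{q-1}$. Sets of sources are measured by the law $\mu$ under which the $\theta_i$ are i.i.d. with law $w$ and $\mathbf m$ is independently uniform on its $N$ values. The symbols $P$ and $E$ refer to the joint law of $\psi\sim\mu$ and $X\sim P_\psi$. For any set $S$ of at most $q-1$ indices,

$$\mu\{n_i=s_i,\ i\in S\}\le\frac1N\binom{n-|S|-1}{q-|S|-1}\le\bar n^{-|S|}. \tag{3}$$

Since also $En_i=\bar n$, we have for $u>0$

$$\mu\{n_i\le u\bar n\}\le u,\qquad \mu\{n_i\ge\bar n/u\}\le u. \tag{4}$$

In [1], $q$ is fixed and $m_i=\lfloor\alpha_in\rfloor$. The vectors $\boldsymbol\alpha$ giving a particular $\mathbf m$ have volume $n^{1-q}\le1/N$, and those giving an empty segment have volume $O(1/n)$. Thus vanishing $\mu$-measure implies vanishing volume.

A *code* is a length function $L$ with $\sum_x2^{-L(x)}\le1$. We allow noninteger lengths, which can be rounded at a cost of one bit. Its redundancy is

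$$R_L(\psi)=E_\psi[L(X)+\log P_\psi(X)].$$

A sequence of codes $L_n$ is *strongly sequential* if $L_n(x_1^n)\ge-\log Q(x_1^n)$ for a single measure $Q$ on infinite sequences. This covers arithmetic coding with conditional probabilities that do not depend on $n$.

We now define $h(\theta,\theta')$. For $j\in\mathbb Z$, let $\nu_j$ be the law on $\mathcal A^{\mathbb Z}$ under which the coordinates up to $j$ follow $p_\theta$ and the remaining ones independently follow $p_{\theta'}$. Let $U\sim\nu_0$. For a finite interval $I$, put $\lambda_j^I=\nu_j(U_I)/\nu_0(U_I)$.

As $I$ exhausts $\mathbb Z$, $\lambda_j^I$ converges in probability to a finite limit $\lambda_j$. Indeed, $f=d\nu_0/d(\nu_0+\nu_j)$ is positive $\nu_0$-a.s. Its conditional expectations $f_I$ given the coordinates in $I$ converge to $f$ in $L^2(\nu_0+\nu_j)$, and $\lambda_j^I=(1-f_I)/f_I$. Note that $\lambda_0=1$. Set

$$Z=\log\sum_{j\in\mathbb Z}\lambda_j,\qquad h(\theta,\theta')=E_{\nu_0}Z\in[0,\infty]. \tag{5}$$

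Finally, put

$$B(\psi)=\sum_{i=1}^qD_{n_i}(\theta_i)+\log N .$$

The letter $C$ denotes constants that do not depend on $n$, $q$, $\psi$ or the code. Limits as $\bar n\to\infty$ are uniform in $n$, $q$, the segment index and the code.

## III. The Lower Bound

Our basic assumption is identifiability.

**(I)** The prior $w$ has no atoms, and when $\theta\sim w$ and $X_1^\infty\sim p_\theta$, the parameter $\theta$ is a.s. a measurable function of $X_1^\infty$.

By the ergodic theorem, (I) holds for every nonatomic prior on ergodic sources, with the source itself as the parameter. It also holds in the parametric case whenever a consistent estimator exists, since a subsequence then converges a.s. Some such assumption is needed: if all $p_\theta$ are the same memoryless source, transitions cost nothing.

The finer results use one of two rate conditions.

**(R$_\gamma$)** There is a function $\phi:\Theta\to[0,1]$ whose distribution under $w$ has a bounded density, and there are estimators $\hat\phi$ whose errors $\varepsilon_\ell(\theta)=E_\theta|\hat\phi(X_1^\ell)-\phi(\theta)|$ satisfy $\int\varepsilon_\ell\,dw=O((\log\ell)^{-\gamma})$.

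**(M)** The family is parametric, and for some $r\in(0,1]$ there are estimators with $E_\theta\|\hat\theta(X_1^\ell)-\theta\|^r\le C\ell^{-r/2}$ for all $\theta$ and $\ell$.

Condition (A) of [1] demands this moment bound for every positive integer $r$, so it implies (M). In turn, (M) implies (I), and it implies (R$_\gamma$) for every $\gamma$, with $\phi$ the rescaled first coordinate. All our results therefore apply in the setting of [1].

**Theorem 1:** *Assume (I), fix $\epsilon,t>0$, and let $n/q\to\infty$.*

*a) For every code, outside a set of $\mu$-measure $o(1)$,*

$$R_L(\psi)\ge\sum_{i=1}^qD_{n_i}(\theta_i)+(1-\epsilon)\log\binom{n-1}{q-1}.$$

*b) Suppose also that the segments are independent and that (R$_\gamma$) holds for some $\gamma>1$. Then $h$ is $w\times w$-integrable, and for every code, outside a set of $\mu$-measure at most $2^{-t}+o(1)$,*

$$R_L(\psi)\ge\sum_{i=1}^qD_{n_i}(\theta_i)+\log\binom{n-1}{q-1}-\sum_{i=1}^{q-1}h(\theta_i,\theta_{i+1})-\epsilon q-t .$$

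The following corollary contains [1, Theorem 1].

**Corollary 1:** *In the parametric case, suppose that $\ell^{1/2-\eta}\|\hat\theta(X_1^\ell)-\theta\|\to0$ in $p_\theta$-probability for every $\eta>0$ and almost every $\theta$. Then, for every $\epsilon>0$ and as $n/q\to\infty$, every code satisfies $R_L(\psi)\ge(1-\epsilon)d\log(n/q)$ outside a set of $\mu$-measure $o(1)$.*

**Theorem 2:** *Under (M) there are constants $C,c>0$ such that for all $2\le q\le n$, all codes and all $t\ge0$,*

$$\mu\{R_L(\psi)<d\log(n/q)-Cq-t\}\le2^{-ct}.$$

These exceptional sets, like the one in [1], change with $n$. The next theorem follows a fixed parameter point as $n$ grows.

**Theorem 3:** *Assume (M) and fix $q\ge2$. For $0<\alpha_1<\dots<\alpha_{q-1}<1$ and large $n$, let $\psi_n=(\boldsymbol\theta,\lfloor n\boldsymbol\alpha\rfloor)$. Given codes $L_n$, put $R_n=R_{L_n}(\psi_n)$. The following hold for Lebesgue almost every $(\boldsymbol\theta,\boldsymbol\alpha)$.*

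*a) $\sum_n n^{d-1}2^{-R_n}/(\log n)^2<\infty$. Hence $\liminf R_n/\log n\ge d-1$, and $R_n\ge d\log n-2\log\log n$ outside a set of $n$ of density zero.*

*b) If the codes are strongly sequential, then $\sum_n n^{d-1}2^{-R_n}<\infty$. Hence*

$$R_n\ge d\log n+\log\log n$$

*outside a set of $n$ of logarithmic density zero.*

The common idea is that a code can save, out of the $\log N$ bits that specify $\mathbf m$, only as many as are needed to describe $\mathbf m$ to someone who has already seen $X$. Lemma 1 makes this precise. Lemmas 2–4 construct short descriptions, and Lemma 5 finds the limiting length of the best one.

A *transition code* is a collection of functions $\kappa_i(s\mid x,m_1,\dots,m_{i-1})$, $1\le i<q$, each satisfying Kraft's inequality in $s$. We write $\kappa_i$ for the value at $s=m_i$.

**Lemma 1:** *Let $\kappa$ be a transition code, and let $v_\ell(\theta\mid x_1^\ell)\ge0$ satisfy $\int v_\ell\,dw\le1$ for each $x_1^\ell$. Put*

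$$G(\psi)=\log N+\sum_{i=1}^qE_{\theta_i}\log v_{n_i}(\theta_i\mid X_1^{n_i})-\sum_{i=1}^{q-1}E_\psi\kappa_i .$$

*For every code $L$ and every positive function $W$ on $\mathcal A^n$,*

$$\int2^{G(\psi)+E_\psi\log W(X)-R_L(\psi)}\,d\mu\le\sum_xW(x)2^{-L(x)}. \tag{6}$$

*In particular, $\mu\{R_L<G-t\}\le2^{-t}$.*

*Proof:* Let $V(\psi\mid x)=N\prod_{i<q}2^{-\kappa_i}\prod_{i\le q}v_{n_i}(\theta_i\mid x^{(i)})$, so that $G=E_\psi\log V$. Integrating over the $\theta_i$ and then summing over $m_{q-1},\dots,m_1$ in turn gives $\int V\,d\mu\le1$ for each $x$. By Jensen's inequality, the integrand in (6) is at most

$$E_\psi\frac{V(\psi\mid X)W(X)2^{-L(X)}}{P_\psi(X)}\le\sum_xV(\psi\mid x)W(x)2^{-L(x)} .$$

Integration gives (6). The last assertion is Markov's inequality with $W=1$. ∎

The choice $v_\ell=p_\theta/M$ yields

$$\mu\Big\{R_L<B-\sum_{i<q}E_\psi\kappa_i-t\Big\}\le2^{-t}. \tag{7}$$

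Next, let $a<b$ be integers and $F\subset\mathcal A^\ell$. For $a<j\le b$, set $Y_j=0$ if $j+\ell-1>b$. Otherwise set $Y_j=-1$ if $X_j^{j+\ell-1}\in F$, and $Y_j=1$ if not. Let $\tau(a,b,F)$ be the smallest maximizer of $\sum_{j=a+1}^sY_j$ over $a\le s\le b$.

**Lemma 2:** *If $m_i\le b\le m_{i+1}$, then*

$$P_\psi\{|\tau(m_{i-1},b,F)-m_i|>4\ell\}\le3\,[p_{\theta_i}(F)+p_{\theta_{i+1}}(F^c)].$$

*Proof:* The maximal ergodic inequality [17] states that a stationary nonnegative sequence $e_1,e_2,\dots$, ergodic or not, satisfies

$$\Pr\Big\{\sup_{s\ge1}\frac1s\sum_{j\le s}e_j>u\Big\}\le\frac{Ee_1}{u} .$$

Write $m=m_i$. Apply this with $u=1/3$ to the indicators of $Y_j=-1$, read leftwards from $j=m-\ell+1$ to $m_{i-1}+1$. Apply it also to the indicators of $Y_j=1$, read rightwards from $j=m+1$ to $b-\ell+1$. Each list depends on one segment only and is an initial piece of a stationary sequence. So, outside an event of the stated probability, every initial average of either list is at most $1/3$.

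In that case, for $s>4\ell$ and whenever the ranges lie in $(m_{i-1},b]$,

$$\sum_{j=m-s+1}^mY_j\ge\frac{s-\ell+1}3-(\ell-1)>0,\qquad \sum_{j=m+1}^{m+s}Y_j\le-\frac{s-\ell+1}3+(\ell-1)<0 .$$

Thus neither $m-s$ nor $m+s$ is a maximizer. ∎

**Lemma 3:** *Assume (I). Let $c(\theta)$ denote the cell of $\theta$ in a finite measurable partition of $\Theta$, and let $\epsilon\in(0,1)$. There is an integer $K$ such that, for all large $\bar n$ and every $i<q$, some functions $\hat m,\hat c,\hat c'$ of $(X,m_{i-1})$ satisfy*

$$P\{|\hat m-m_i|\le K,\ \hat c=c(\theta_i),\ \hat c'=c(\theta_{i+1})\}\ge1-\epsilon .$$

*Proof:* Put $\eta=\epsilon/5$ and $j_0=\lceil4/\eta^2\rceil$. Since $w$ has no atoms, we may refine the partition so that every cell has mass at most $\eta$. By (I) and martingale convergence, the maximum a posteriori classifier $c_\ell$ of $c(\theta)$ from $\ell$ letters has average error probability $\delta_\ell\to0$. Fix $\ell$ with $(j_0+7)\delta_\ell\le\eta$. Let $g=\lfloor\eta\bar n/2\rfloor$, and take $\bar n$ so large that $g\ge\max(\ell,\eta\bar n/4)$ and $j_0\ell\le\eta\bar n$.

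For $j=0,\dots,j_0$, apply $c_\ell$ to the $\ell$ letters following position $m_{i-1}+jg$. Let $\hat c$ be the label of block $0$. Let $\hat\jmath$ be the first index with a different label, and call that label $\hat c'$. Put

$$\hat m=\tau\big(m_{i-1},\ m_{i-1}+\hat\jmath g,\ \{c_\ell=\hat c'\}\big).$$

If no such block lies within the string, the outputs are arbitrary.

Call $\psi$ regular if $n_i\le\bar n/\eta$, $n_{i+1}>\eta\bar n$, $c(\theta_i)\ne c(\theta_{i+1})$, and $n_i\notin(jg,jg+\ell)$ for $0\le j<j_0$. By (3) and (4), irregular points have measure at most $4\eta$. For regular $\psi$, we have $j^*=\lceil n_i/g\rceil\le j_0$. The blocks before $j^*$ lie in segment $i$, and block $j^*$ lies in segment $i+1$.

Since $\mathbf m$ is independent of the parameters, the probability that $\psi$ is regular and one of these blocks is misclassified is at most $(j_0+1)\delta_\ell$. If none is, then $\hat c$ and $\hat c'$ are correct and

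$$\hat m=\tau\big(m_{i-1},\ m_{i-1}+j^*g,\ \{c_\ell=c(\theta_{i+1})\}\big).$$

The arguments on the right depend on $\psi$ only. By Lemma 2, the probability that $\psi$ is regular and the right side misses $m_i$ by more than $K=4\ell$ is at most $6\delta_\ell$. The total failure probability is at most $5\eta$. ∎

*Proof of Theorem 1a):* Take $\hat m$ and $K$ from Lemma 3, with failure probability $\eta$. For $s>m_{i-1}$ define

$$2^{-\kappa_i(s)}=\frac{1\{|s-\hat m|\le K\}}{2(2K+1)}+\frac1{2(s-m_{i-1})(s-m_{i-1}+1)} .$$

Then $\kappa_i\le\log(4K+2)+(2+2\log n_i)1\{|\hat m-m_i|>K\}$. By (4),

$$E\kappa_i\le\log(4K+2)+2\eta\log\bar n+C .$$

Letting $\eta$ tend to zero slowly, we obtain transition codes with

$$\max_iE\kappa_i=o(\log\bar n). \tag{8}$$

Since $\log N\ge(q-1)\log\bar n$, Markov's inequality gives $\sum_iE_\psi\kappa_i\le\frac\epsilon2\log N$ outside a set of measure $o(1)$. Now apply (7) with $t=\frac\epsilon2\log N$. ∎

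For part b) we need descriptions whose lengths have uniformly integrable tails. Put $\Delta_i=|\phi(\theta_i)-\phi(\theta_{i+1})|$, which is positive a.s.

**Lemma 4:** *Let $\phi$ and $\hat\phi$ be as in (R$_\gamma$). For all $2\le q\le n$ there is a transition code with*

$$\kappa_i\le C\Big[1+\log^+\frac{n_i}{\bar n}+\log^+\frac{\bar n}{n_{i+1}}+\log\frac1{\Delta_i}+J_i\Big], \tag{9}$$

*where $J_i$ is a nonnegative integer random variable satisfying, for all $j\ge0$,*

$$P_\psi\{J_i>j\}\le9\,[\varepsilon_{2^j}(\theta_i)+\varepsilon_{2^j}(\theta_{i+1})]/\Delta_i . \tag{10}$$

*Proof:* Given $X$ and $m_{i-1}$, let a tuple of integers $(u,v,y,z,\sigma,j,e)$ describe the position $\tau(m_{i-1},b,F_j)+e$, when this is defined, where

$$b=m_{i-1}+\lfloor u\bar n2^{-v}\rfloor,\qquad F_j=\{x\in\mathcal A^{2^j}:\sigma(\hat\phi(x)-y2^{-z})>0\}.$$

Encode each entry $a$ of the tuple by a fixed prefix code of length $O(1+\log(1+|a|))$ [18]. Let $\kappa_i(s)$ be the length of the shortest description of $s$. This is a transition code, and it remains to exhibit a short description of $m_i$.

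Let $v\ge0$ be least with $\bar n2^{-v}\le n_{i+1}$, and let $u=\lceil n_i2^v/\bar n\rceil$. Then $m_i\le b<m_{i+1}$. Let $z=\lceil\log(3/\Delta_i)\rceil$, and choose $0\le y\le2^z$ so that $y2^{-z}$ lies in the closed middle third of the interval between $\phi(\theta_i)$ and $\phi(\theta_{i+1})$. Let $\sigma$ be the sign of $\phi(\theta_{i+1})-\phi(\theta_i)$. By Markov's inequality,

$$p_{\theta_i}(F_j)+p_{\theta_{i+1}}(F_j^c)\le3\,[\varepsilon_{2^j}(\theta_i)+\varepsilon_{2^j}(\theta_{i+1})]/\Delta_i .$$

Let $J_i$ be the least $j\ge0$ with $|\tau(m_{i-1},b,F_j)-m_i|\le2^{j+2}$. It is finite, and Lemma 2 gives (10). With $j=J_i$, an offset $|e|\le2^{J_i+2}$ completes the description. Adding the seven lengths gives (9). ∎

The ideal transition code is $\xi_i=-\log\pi(m_i)$, where $\pi$ is the conditional law of $m_i$ given $(X,m_1,\dots,m_{i-1})$. Suppose that the segments are independent. Extend segment $i$ to the infinite past and segment $i+1$ to the infinite future, each by its own law, and move $m_i$ to the origin. This gives a sequence $U$ with $U_j=X_{m_i+j}$ for $-n_i<j\le n_{i+1}$. By stationarity, $(\theta_i,\theta_{i+1},U)$ is independent of $\mathbf m$, and its law does not depend on $n$, $q$ or $i$. Let $Z_i$ be the corresponding variable (5), so that $E_\psi Z_i=h(\theta_i,\theta_{i+1})$.

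**Lemma 5:** *Under (I) and with independent segments, $Z_i<\infty$ a.s., and $\xi_i-Z_i\to0$ in probability as $\bar n\to\infty$.*

*Proof:* Write $m=m_i$. We first treat known parameters. Let $\pi'$ be the conditional law of $m$ given $X$, all the parameters, and all the other transition instants. By Bayes' rule,

$$\pi'(m+j)/\pi'(m)=\lambda_j^{(-n_i,\,n_{i+1}]},\qquad -n_i<j<n_{i+1}.$$

By (4), $n_i$ and $n_{i+1}$ tend to infinity in probability. They are independent of $(\theta_i,\theta_{i+1},U)$, so for each $j$

$$\pi'(m+j)/\pi'(m)-\lambda_j\to0\quad\text{in probability}. \tag{11}$$

Take $\hat m$ and $K$ from Lemma 3, with failure probability $\epsilon$. Since $\hat m$ is a function of the conditioning variables, $E\,\pi'\{s:|s-\hat m|>K\}\le\epsilon$. It follows that, for $\eta>0$,

$$E\,\pi'\{s:|s-m|>2K\}\le2\epsilon,\qquad P\{\pi'(m)\le\eta\}\le\epsilon+(2K+1)\eta . \tag{12}$$

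By (11) and the second bound, every finite partial sum of the $\lambda_j$ exceeds $2/\eta$ with probability at most $\epsilon+(2K+1)\eta$. Letting $\eta\to0$ and then $\epsilon\to0$ shows that $Z_i<\infty$ a.s.

Define the random distribution $\rho(m+j)=\lambda_j2^{-Z_i}$. By (11), the distance between $\pi'$ and $\rho$, both conditioned on a fixed window around $m$, tends to zero in probability. By (12) and the finiteness of $Z_i$, both have small expected mass outside a large window. Hence

$$E\|\pi'-\rho\|_1\to0 . \tag{13}$$

We next approximate $\rho$ by a function of $(X,m_{i-1})$. Fix $\epsilon$, $\hat m$ and $K$ as above, enlarging $K$ so that $E\,\rho\{s:|s-m|>K\}\le\epsilon$. For $T>2K$, sources $p,p'$ and a word $y=y_{-T+1}^T$, let $\Phi_T(p,p',y)$ be the distribution on $|s|\le2K$ proportional to $p(y_{-T+1}^s)\,p'(y_{s+1}^T)$. Take it to be uniform if all these weights vanish. For $|u|\le K$, consider

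$$\Phi_T\big(p_{\theta_i},p_{\theta_{i+1}},U_{u-T+1}^{u+T}\big). \tag{14}$$

Its weights are proportional to $\lambda_{u+s}^{(u-T,u+T]}$, and the weight at $s=-u$ is a.s. positive. As $T\to\infty$, it therefore converges in probability to the distribution proportional to $\lambda_{u+s}$, $|s|\le2K$. Shifted by $m+u$, this limit is $\rho$ conditioned on a set containing $[m-K,m+K]$.

Fix $T$ so that the largest $\ell^1$ distance, over $|u|\le K$, between (14) and its limit has mean at most $\epsilon$. Because one weight is positive, (14) is a.s. continuous in the probabilities of the finitely many words of length at most $2T$. Take a finite partition of $\Theta$ on whose cells these probabilities vary little, and a representative of each cell. By bounded convergence, if the variation is small enough, replacing $\theta_i,\theta_{i+1}$ by their representatives changes (14) by at most $\epsilon$ in the same sense.

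A second application of Lemma 3 finds the two cells with failure probability at most $\epsilon$. Let $\hat p,\hat p'$ be the representative sources of the estimated cells, and put

$$\tilde\pi(\hat m+s)=\Phi_T\big(\hat p,\hat p',X_{\hat m-T+1}^{\hat m+T}\big)(s),$$

with an arbitrary choice if the window leaves the string. Except with probability $2\epsilon+o(1)$, we have $|\hat m-m|\le K$, both cells are correct, and the window lies within segments $i$ and $i+1$. Therefore $E\|\tilde\pi-\rho\|_1\le8\epsilon+o(1)$.

Finally, $\pi=E[\pi'\mid X,m_1,\dots,m_{i-1}]$, and $\tilde\pi$ is a function of these conditioning variables. By Jensen's inequality, $E\|\pi-\tilde\pi\|_1\le E\|\pi'-\tilde\pi\|_1$. With (13), this gives $E\|\pi-\rho\|_1\le16\epsilon+o(1)$ for every $\epsilon$. So $\pi(m)-2^{-Z_i}\to0$ in probability. Since $2^{-Z_i}$ is positive and has a fixed law, we may take logarithms. ∎

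*Proof of Theorem 1b):* We show that the variables $\xi_i$ are uniformly integrable over all $n$, $q$ and $i$. Let $\kappa$ be the code of Lemma 4. Since $E[2^{-\kappa_i}/\pi(m_i)]\le1$, we have $P\{\xi_i>\kappa_i+s\}\le2^{-s}$, an inequality due to Barron [19]. It therefore suffices to treat the terms of (9).

The three logarithmic terms have uniformly exponential tails, by (4) and the bounded density of $\phi$. For $J_i$, choose $\beta\in(1/\gamma,1)$. The bounded density gives

$$\sup_\theta\int|\phi(\theta)-\phi(\theta')|^{-\beta}\,dw(\theta')<\infty, \tag{15}$$

as it does for every $\beta\in(0,1)$. Using $\min(1,x+y)\le x^\beta+y^\beta$ in (10), then (15), and then Jensen's inequality, we obtain for $j\ge1$

$$P\{J_i>j\}\le C\Big(\int\varepsilon_{2^j}\,dw\Big)^\beta\le Cj^{-\beta\gamma}.$$

This bound is summable, which proves uniform integrability.

By Lemma 5 and Fatou's lemma, $EZ_i<\infty$, and then $E|\xi_i-Z_i|\to0$. Consequently

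$$\int\Big|\sum_{i<q}E_\psi\xi_i-\sum_{i<q}h(\theta_i,\theta_{i+1})\Big|\,d\mu=o(q). \tag{16}$$

Apply (7) with $\kappa_i=\xi_i$, and apply Markov's inequality to (16). ∎

*Proof of Corollary 1:* In Lemma 1 take

$$v_\ell(\theta\mid x)=c_0\,\ell^{k/2}\big(1+\sqrt\ell\,\|\theta-\hat\theta(x)\|\big)^{-k-1}.$$

A change of variables shows that $\int v_\ell\,dw\le1$ for a suitable constant $c_0>0$. Put $a_\ell(\theta)=E_\theta\log(1+\sqrt\ell\,\|\hat\theta-\theta\|)$. Then $G\ge d\log\bar n-\Gamma$, where

$$\Gamma=Cq+\frac k2\sum_{i\le q}\log^+\frac{\bar n}{n_i}+(k+1)\sum_{i\le q}a_{n_i}(\theta_i)+\sum_{i<q}E_\psi\kappa_i\ \ge0 . \tag{17}$$

Since $\Theta$ is bounded, the hypothesis and bounded convergence give $\int a_\ell\,dw=o(\log\ell)$. Condition (I) holds, so we may use the codes in (8). With (4) and $E\log n_i\le\log\bar n$, this gives $E\Gamma=o(q\log\bar n)$. The corollary follows from Markov's inequality and Lemma 1 with $t=\frac\epsilon2d\log\bar n$. ∎

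*Proof of Theorem 2:* Under (M), $a_\ell(\theta)\le C$, because $\log(1+x)\le Cx^r$. Let $\phi$ be the first coordinate rescaled into $[0,1]$, and let $\hat\phi=\phi(\hat\theta)$. Then

$$\varepsilon_\ell(\theta)\le E_\theta|\hat\phi-\phi(\theta)|^r\le C\ell^{-r/2}. \tag{18}$$

By (10), $E_\psi J_i\le\sum_j\min(1,C2^{-jr/2}/\Delta_i)\le C(1+\log(1/\Delta_i))$. Also $\sum_i\log^+(n_i/\bar n)\le\sum_in_i/\bar n=q$. Using the code of Lemma 4 in (17), we get

$$G\ge d\log\bar n-C_1\big[q+\log(F_1F_2F_3)\big] \tag{19}$$

for a constant $C_1\ge1$, where

$$F_1=\prod_{i<q}\max\Big(1,\frac{\bar n}{n_i}\Big),\qquad F_2=\max\Big(1,\frac{\bar n}{n_q}\Big),\qquad F_3=\prod_{i<q}\frac1{\Delta_i}.$$

Let $f(s)=(\bar n/s)^{1/2}1\{s\le\bar n\}$, so that $\bar n^{-1}\sum_sf(s)\le2$. Expanding $\prod_{i<q}(1+f(n_i))$ and using (3) gives $EF_1^{1/2}\le3^{q-1}$. Likewise $EF_2^{1/2}\le3$. Successive integration with (15) gives $EF_3^{1/2}\le C^q$. By Hölder's inequality, $E(F_1F_2F_3)^{1/6}\le C^q$.

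Markov's inequality now shows that, for a large enough constant $C_2$,

$$\mu\{G<d\log\bar n-C_2q-t/2\}\le\tfrac12\,2^{-t/(12C_1)} .$$

Lemma 1 gives $\mu\{R_L<G-1-t/2\}\le\frac12\,2^{-t/2}$. Adding the two bounds proves the theorem. ∎

*Proof of Theorem 3:* Suppose that positive functions $W_n$ on $\mathcal A^n$ satisfy

$$\sum_n\sum_xW_n(x)2^{-L_n(x)}<\infty .$$

Sum (6) over $n$, and recall that each $\mathbf m$ corresponds to a set of $\boldsymbol\alpha$ of volume at most $1/N$. For almost every $(\boldsymbol\theta,\boldsymbol\alpha)$, the values $\phi(\theta_i)$ are distinct, and the bracket in (19) stays bounded along $\psi_n$. Hence, almost everywhere,

$$\sum_nn^d\,2^{E_{\psi_n}\log W_n-R_n}<\infty . \tag{20}$$

The constant functions $W_n=1/(n\log^2n)$ give the series in a).

For b), we let the weights depend on when a change first becomes visible. Put $\ell_s=\lceil\sqrt s\,\rceil$ and

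$$A_s=1\big\{|\hat\phi(x_1^{\ell_s})-\hat\phi(x_{s-\ell_s+1}^s)|>2s^{-r/8}\big\},$$

$$S_n=1+\sum_{s\le n}\frac{A_s}s,\qquad W_n=\frac{A_n}{nS_n^2}+\frac1{n^2}.$$

Since $A_n/(nS_n^2)\le1/S_{n-1}-1/S_n$, we have $\sum_nW_n\le3$ on every infinite sequence. For strongly sequential codes, the double sum above is thus at most $E_Q\sum_nW_n\le3$, and (20) applies.

By (18), an estimate computed from $\ell_s$ letters of one segment errs by more than $s^{-r/8}$ with probability at most $Cs^{-r/8}$. So $P_{\psi_n}\{A_s=1\}\le Cs^{-r/8}$ for $s\le m_1$, and

$$E_{\psi_n}S_n\le C+\ln(n/m_1)=O(1).$$

For large $n$, the two blocks defining $A_n$ lie in segments $1$ and $q$, and $|\phi(\theta_1)-\phi(\theta_q)|>4n^{-r/8}$. So $P_{\psi_n}\{A_n=0\}\le Cn^{-r/8}$. It follows that

$$E_{\psi_n}\log W_n\ge-\log n-2\log E_{\psi_n}S_n-P_{\psi_n}\{A_n=0\}\log n=-\log n-O(1).$$

Now (20) gives the series in b).

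The lower limit in a) holds because the terms of the series tend to zero. Over the exceptional $n$ in a) and b) respectively, $\sum1/n$ and $\sum1/(n\log n)$ converge. Kronecker's lemma gives the two density statements. ∎

## IV. Achievability

In this section the segments are independent. Consider the mixture

$$\bar M(x)=\frac1N\sum_{\mathbf m}\prod_{i=1}^qM(x^{(i)}),$$

which generalizes the one used in [1], and let $R^*$ be the redundancy of the code $-\log\bar M$. By Bayes' rule, $2^{-\sum_i\xi_i}=\prod_iM(X^{(i)})/(N\bar M(X))$. Therefore

$$R^*(\psi)=B(\psi)-\sum_{i<q}E_\psi\xi_i . \tag{21}$$

In particular $R^*\le B$, which matches Theorem 1a). Under the hypotheses of Theorem 1b), equations (16) and (21) give

$$\int\Big|R^*(\psi)-B(\psi)+\sum_{i<q}h(\theta_i,\theta_{i+1})\Big|\,d\mu=o(q).$$

Thus Theorem 1b) is tight to within $o(1)$ bits per segment. For $q=2$ this is (2).

Neither $n$ nor $q$ has to be known. In the spirit of [4], draw $u\in(0,1)$ with the convex density $1/(u\ln^2(e/u))$. After each letter start a new segment with probability $u$, and fill the segments independently according to $M$. By Jensen's inequality for the Beta$(q,n-q+1)$ law, each $\mathbf m$ receives probability

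$$\int_0^1\frac{u^{q-1}(1-u)^{n-q}}{u\ln^2(e/u)}\,du\ge\frac1{Nq\ln^2(e(n+1)/q)} .$$

On every string, this strongly sequential code exceeds $-\log\bar M$ by at most $\log q+2\log\log\bar n+O(1)$ bits as $\bar n\to\infty$. It always attains Theorem 1a), and it attains Theorem 1b) when $q/\log\log n\to\infty$.

We turn to Theorem 3. Fix $q$, and suppose that $D_\ell(\theta)\le\frac k2\log\ell+O(1)$ for almost every $\theta$, as holds for memoryless sources [15]. Let $2^{-f(s)}$ be any distribution on the positive integers, and draw $n_1$ from it. Given $n_1$, draw $n_2,\dots,n_{q-1}$ independently with probabilities $n_1/((n_1+s-1)(n_1+s))$, $s\ge1$. Let the last segment be infinite, and fill the segments independently according to $M$. Keeping only the term of the true $\mathbf m$ gives, almost everywhere,

$$R_n\le(d-1)\log n+f(\lfloor\alpha_1n\rfloor)+O(1).$$

We can choose $f$ so that both $f(s)\le\log s+(1+o(1))\log\log s$ and $f(2^j)=O(\log j)$. The first property gives

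$$R_n\le d\log n+(1+o(1))\log\log n,$$

so the $\log\log n$ term in Theorem 3b) has the right coefficient. The sequence $\lfloor\alpha_1n\rfloor$ passes through every power of two, so the second property gives $\liminf R_n/\log n\le d-1$. Thus the constant $d-1$ in Theorem 3a) is optimal, even for strongly sequential codes. In particular, (1) cannot be upgraded to hold for almost every source and all large $n$.

We close with two examples which show that Theorem 1 cannot be strengthened in the evident ways.

*Example 1 (no rate is possible in Theorem 1a):* Let $0\le g(n)=o(\log n)$. We construct an ergodic one-parameter family, with a $\sqrt\ell$-consistent and asymptotically normal estimator, such that for $q=2$ and large $n$,

$$R^*(\psi)\le B(\psi)-g(n)\quad\text{for every }\psi .$$

Put $\beta_n=\max\{n^{-1/8},(2g(n)/\log n)^{1/2}\}$, which tends to zero. Choose integers $T_1<T_2<\cdots$ with $\beta_n\le2^{-j-2}$ for all $n>T_j/2$. Take a stationary renewal process whose gaps equal $T_j$ with probability proportional to $2^{-j}/T_j$. The source emits $0$ between renewals. At each renewal it independently emits $2$ with probability $\theta\in[\frac14,\frac34]$, and $1$ otherwise. This source is ergodic, and the fraction of $2$'s among the nonzero letters is the required estimator.

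The gap covering the origin has length $T_j$ with probability $2^{-j}$. So for $T_j/2<n\le T_{j+1}/2$, the probability $z_n$ of $n$ consecutive zeros, which does not depend on $\theta$, satisfies

$$z_n\ge2^{-j-1}(1-n/T_{j+1})\ge\beta_n .$$

Under any $\psi$, the whole string is zero with probability at least $z_n^2$. The posterior probability of $m_1$ is then

$$\frac{z_{m_1}z_{n-m_1}}{\sum_{s=1}^{n-1}z_sz_{n-s}}\le\frac1{(n-1)z_n^2}.$$

Hence $E_\psi\xi_1\ge z_n^2\log((n-1)z_n^2)\ge\frac12\beta_n^2\log n\ge g(n)$ for large $n$. The claim follows from (21).

*Example 2 (the threshold $\gamma=1$ is sharp):* Let $\theta=(b_1,b_2,\dots)$ consist of fair random bits, and let $p_\theta$ be the Bernoulli source with success probability

$$\sigma(\theta)=\tfrac14+\sum_{j\ge1}b_j4^{-2^j}.$$

Condition (I) holds. Put $\phi(\theta)=\sum_jb_j2^{-j}$, which is uniformly distributed. If $\theta$ and $\theta'$ first differ in bit $j$, then

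$$\tfrac12\,4^{-2^j}\le|\sigma-\sigma'|\le2\cdot4^{-2^j},\qquad |\phi-\phi'|\le2^{1-j}\le\frac6{\log(1/|\sigma-\sigma'|)} .$$

Choose $\hat\theta$ with $\sigma(\hat\theta)$ nearest to the empirical frequency. By Chebyshev's inequality, $|\sigma(\hat\theta)-\sigma(\theta)|\le2\ell^{-1/4}$ except with probability $\ell^{-1/2}$. So (R$_1$) holds with $\hat\phi=\phi(\hat\theta)$.

For the same pair $\theta,\theta'$, let $\delta\le C16^{-2^j}$ be the one-letter divergence of $p_{\theta'}$ from $p_\theta$. Then $E_{\nu_0}\log\lambda_s=-s\delta$ for $s\ge0$. Apply the inequality of arithmetic and geometric means to $\lambda_0,\dots,\lambda_{K-1}$, with $K=\lceil1/\delta\rceil$. This gives

$$h(\theta,\theta')\ge\log K-\tfrac12(K-1)\delta\ge2^{j+2}-C .$$

The first difference occurs in bit $j$ with probability $2^{-j}$, so $h$ is not integrable. By Lemma 5, Fatou's lemma and (21),

$$\frac1q\int(B-R^*)\,d\mu\to\infty\qquad\text{as }\bar n\to\infty .$$

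The mean saving per transition is therefore bounded for every family satisfying (I) and (R$_\gamma$) with $\gamma>1$, and it can be unbounded when $\gamma=1$.
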